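# Negative probabilities are unavoidable in learning rational stochastic languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear-algebraic inference algorithms such as DEES return multiplicity automata (MA) which approximate the target distribution but may give negative weights to some words. We show that this defect cannot be removed efficiently, even approximately. First, some distributions are within $1/F$ of an MA with $n$ states, where $F=\exp(\exp(c\sqrt{\ln n}))$, and yet are almost disjoint from every stochastic language computed by an MA with $F$ states. At any inverse polynomial accuracy, the lower bound becomes $2^{n^c}$ states. Second, unless the polynomial hierarchy collapses, no efficiently certifiable class of stochastic MA approximates all of them with polynomial overhead. Third, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial time algorithm learns rational stochastic languages by stochastic MA. This holds even if the algorithm can query exact prefix probabilities, is given an almost exact MA for the target, and is allowed an almost maximal error.

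## 1 Introduction

A stochastic language is a probability distribution on words, and it is *rational* when a multiplicity automaton (MA) computes it. Denis, Esposito and Habrard [9] showed that these languages, which include those of probabilistic automata (PA), can be identified in the limit by linear algebra. Their algorithm DEES has a defect which the later spectral methods [13] share: the series $r$ that it returns may take negative values. They derive from $r$ a true distribution $p_r$, but $p_r$ need not be rational [12]. For exact identification the defect is inevitable, since no recursively enumerable class of MA computes exactly the rational stochastic languages over $\mathbb Q$ [8]. That argument says nothing about approximation, which is what inference requires. Can an MA which is almost a distribution be replaced by a slightly larger MA which is one?

Much work addresses this *negative probability problem* by using models that are non-negative by construction, such as norm-observable operator models [22] and quadratic automata [2]. Particular constructions of this kind are known to have a cost. The rank of a non-negative matrix can be much smaller than its non-negative rank [1, 10] or its semidefinite rank [7], although several such gaps vanish under approximation in $\ell_p$, $p>1$ [6]. These lower bounds constrain the factors of a representation. They do not apply to an MA with arbitrary parameters whose *values* happen to be non-negative. Kliesch, Gross and Eisert [15] proved that testing positivity is NP-hard on words of bounded length, and proposed to look for approximations whose positivity can be guaranteed. Liu and Moitra [18] learn every low-rank distribution in polynomial time from conditional samples, but their hypothesis is, like $p_r$, a non-linear procedure.

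We answer the question negatively in three ways.

- A small non-negative approximation may not exist, even when the negative mass is smaller than the inverse of every quasi-polynomial.
- When one exists, no efficiently certifiable model class can be relied on to contain one, unless the polynomial hierarchy collapses. This is an approximate counterpart of the theorem of [8].
- When the target itself is a small rational stochastic language, finding a non-negative approximation is NP-hard under randomized reductions. This holds in a model where learning without the constraint is easy.

The last two results extend beyond quasi-polynomial bounds, under correspondingly stronger assumptions. All our hard instances are acyclic automata on two letters, so none of this is due to long words.

Section 2 fixes the notation. In Section 3 we attach a series to each Boolean formula and prove the unconditional lower bounds. In Section 4 we use the same series to study certification and learning.

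## 2 Preliminaries

*Series and stochastic languages.* Let $\Sigma=\{0,1\}$. A series is a map $r:\Sigma^*\to\mathbb R$. We write $\|r\|=\sum_w|r(w)|$ and, when this is finite, $r(X)=\sum_{w\in X}r(w)$. A stochastic language is a non-negative series of sum 1. Two stochastic languages satisfy
$$\|P-H\|=2-2\sum_w\min(P(w),H(w)),$$
so distance 2 means disjoint supports.

We identify a function on $\Sigma^L$ with a series which vanishes elsewhere. For such an $r$, define $r^K$ on $\Sigma^{KL}$ by $r^K(w_1\cdots w_K)=\prod_i r(w_i)$, where $w_i\in\Sigma^L$. If $p$ is a stochastic language on $\Sigma^L$ and $K\|r-p\|\le1$, then
$$\|r^K-p^K\|\le(1+\|r-p\|)^K-1\le 2K\|r-p\|.\tag{1}$$
The *rank* of a function $h$ on $\Sigma^L$ is the largest rank of the matrices $[h(w'w'')]_{w'\in\Sigma^i,\,w''\in\Sigma^{L-i}}$.

*Automata.* An MA $A$ with $R$ states consists of a row vector $\iota$, a column vector $\tau$ and a morphism $\varphi$ from $\Sigma^*$ to the real $R\times R$ matrices. It computes $r_A(w)=\iota\varphi(w)\tau$. We call it *stochastic* if $r_A$ is a stochastic language; its parameters may have any sign. It is *acyclic* if its non-zero transitions form no cycle. A $\mathbb Q$-MA has rational parameters, and its *size* is the number of bits needed to write all of them.

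A product $\prod_i c_i(w_i)$ of functions of single letters is computed by a path. Hence, if $r$ is a sum of $T$ such products on $\Sigma^L$, then $r^K$ is computed by an acyclic MA with at most $KTL+1$ states.

Let $H$ be a stochastic language and let $H(v\Sigma^*)>0$. The block length $L$ being understood, put
$$H_v(w)=H(vw\Sigma^*)/H(v\Sigma^*)\qquad(w\in\Sigma^L).$$
Then $H_v\ge0$ and $\|H_v\|\le 1$. If an MA with $R$ states computes $H$, then $H_v$ has rank at most $R$. Indeed, each column $w'\mapsto H(vw'w''\Sigma^*)$ is a convergent sum of linear combinations of the $R$ coordinates of $w'\mapsto\iota\varphi(vw')$.

A $\mathbb Q$-MA can be minimized in polynomial time (see [14]). In a minimal stochastic MA, the matrix $\varphi(\Sigma)=\varphi(0)+\varphi(1)$ has spectral radius less than 1. This follows from [9, Prop. 4], since minimal representations are conjugate. Thus
$$H(v\Sigma^j\Sigma^*)=\iota\,\varphi(v)\,\varphi(\Sigma)^j\,(I-\varphi(\Sigma))^{-1}\tau\tag{2}$$
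can be computed in time polynomial in $|v|$, $j$ and the size of the automaton.

*Fourier expansions.* Expectations over $\Sigma^M$ are uniform, and $\oplus$ is bitwise addition modulo 2. A function $f:\Sigma^M\to\mathbb C$ has an expansion $\sum_S\hat f(S)\chi_S$, where $\chi_S(z)=\prod_{i\in S}(-1)^{z_i}$. It is *$T$-sparse* if at most $T$ coefficients are non-zero. It is then a sum of $T$ products and has rank at most $T$. Let
$$\nu(f)=\sum_S|\hat f(S)|,\qquad \mu(f)=\max_S|\hat f(S)|.$$
We use the elementary inequalities
$$|f|\le\nu(f),\qquad \nu(fg)\le\nu(f)\nu(g),\qquad \nu(e^f)\le e^{\nu(f)},\qquad |\mathbb E fg|\le\nu(f)\mu(g).$$
Fixing variables does not increase $\nu$. The norm $\mu$ is multiplicative on functions of disjoint sets of variables.

## 3 Separating rational series from rational stochastic languages

We begin by turning a non-negative approximation of small rank into a function of small Fourier norm. Averaging along $x\oplus y$ is standard in communication complexity (see [16]). Here it must be preceded by a truncation, since the error is only controlled on average.

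**Lemma 1.** *Let $q:\Sigma^M\to\mathbb R$ and $h:\Sigma^M\times\Sigma^M\to\mathbb R$ be non-negative. Suppose that the matrix $\Delta(x,y)=h(x,y)-(q(x\oplus y)-1)$ has rank at most $R$, and let $\epsilon=\mathbb E|\Delta|$. Then there is a function $g:\Sigma^M\to\mathbb R$ such that*
$$\mathbb E|g|\le\epsilon,\qquad \nu(g)\le4R^{3/2}\epsilon,\qquad g(z)\ge1/2\ \text{ whenever } q(z)=0 .$$

*Proof.* By Auerbach's lemma [17], a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm 1. Apply this to the column space of $\Delta$ with the norm $\mathbb E|\cdot|$. We obtain $\Delta(x,y)=\sum_i a_i(x)b_i(y)$ with at most $R$ terms, where
$$\mathbb E|a_i|=1,\qquad |b_i(y)|\le\beta(y):=\mathbb E_x|\Delta(x,y)|.$$
By Markov's inequality, the sets $\mathcal X=\{x:\sum_i|a_i(x)|\le4R\}$ and $\mathcal Y=\{y:\beta(y)\le4\epsilon\}$ each have probability at least $3/4$. Put
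$$g(z)=\mathbb E_x\big[1_{\mathcal X}(x)\,1_{\mathcal Y}(x\oplus z)\,\Delta(x,x\oplus z)\big].$$
Clearly $\mathbb E|g|\le\epsilon$. If $q(z)=0$, then $\Delta(x,x\oplus z)\ge1$ for all $x$. Both indicators equal 1 with probability at least $1/2$, so $g(z)\ge1/2$.

Finally, $g$ is the sum of the convolutions of $a_i1_{\mathcal X}$ with $b_i1_{\mathcal Y}$. These functions have mean squares at most $4R$ and $4\epsilon^2$ respectively. By Cauchy–Schwarz and Parseval, each convolution has $\nu$-norm at most $4R^{1/2}\epsilon$. ∎

The next lemma turns a small error on one block into an almost maximal error on many blocks.

**Lemma 2.** *Let $p$ be a stochastic language on $\Sigma^L$, let $H$ be any stochastic language and let $0<\epsilon\le1$. Call a word $v$ good if $|v|\in\{0,L,\dots,(K-1)L\}$, $H(v\Sigma^*)>0$ and $\|H_v-p\|\le\epsilon$. Let $\gamma$ be the probability that a word drawn from $H$ has a good prefix. Then*
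$$\|H-p^K\|\ge2-2\gamma-2e^{-K\epsilon^2/8}.$$

*Proof.* By Cauchy–Schwarz,
$$\|H_v-p\|^2\le4\sum_w\big(\sqrt{H_v(w)}-\sqrt{p(w)}\big)^2\le8\Big(1-\sum_w\sqrt{H_v(w)p(w)}\Big).$$
Let $a_i$ be the sum of $\sqrt{H(w\Sigma^*)p^i(w)}$ over the words $w\in\Sigma^{iL}$ with no good proper prefix. Then $a_0=1$, and the inequality above gives $a_{i+1}\le(1-\epsilon^2/8)a_i$ for $i<K$. In the sum $\sum_w\min(H(w),p^K(w))$, the words with a good prefix contribute at most $\gamma$, and the others at most $a_K$. ∎

The *inner product* of a block $z\in\Sigma^{2m}$ is the integer $X=\sum_{i=1}^m z_{2i-1}z_{2i}$. It is binomial with parameters $m$ and $1/4$.

**Lemma 3.** *We have $\mu((-1)^X)\le2^{-m}$, and $\mu(e^{\mathrm i\theta X})\le e^{-m\theta^2/32}$ for $|\theta|\le\pi$.*

*Proof.* The function $e^{\mathrm i\theta z_1z_2}$ has constant coefficient $(3+e^{\mathrm i\theta})/4$, of modulus $(1-\frac34\sin^2\frac\theta2)^{1/2}\ge\frac12$. Its other coefficients have modulus at most $\frac12$. Therefore $\mu(e^{\mathrm i\theta X})=(1-\frac34\sin^2\frac\theta2)^{m/2}$. Take $\theta=\pi$ for the first claim, and use $|\sin\frac\theta2|\ge|\theta|/\pi$ for the second. ∎

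We can now describe the main construction. By Lemma 3, parities of inner products are invisible to functions of small Fourier norm. Modulo $2^k$, however, they are polynomials of degree $2k$. This is the modulus amplification of Toda [20] and of Beigel and Tarui [3]. We use it to let many hidden parities decide where a series is negative.

Let $\Phi$ be a conjunction of at most $s$ clauses, each with at most three literals, in the variables $u_1,\dots,u_\ell$ and $\sigma_1,\dots,\sigma_s$, where $0\le\ell\le s$. A word $u\in\Sigma^\ell$ is *extendable* if $\Phi(u,\sigma)$ holds for some $\sigma$. Let $k=\lfloor\log_2s\rfloor+1$, let $d\ge2k$ be an integer, and put
$$\Lambda=\sum_{j=0}^k4^j\binom dj,\qquad b=s\Lambda^3,\qquad m=32db^2,\qquad M=2(sd+m),\qquad L=\ell+2M.$$
Then $L\le9m$. Since $s,d\le\Lambda\le(4ed/k)^k$, we have
$$\log m=O\big(k\log(d/k)\big).\tag{3}$$

Cut $z\in\Sigma^M$ into $s$ blocks of length $2d$, with inner products $X_1,\dots,X_s$, and a last block of length $2m$, with inner product $X_0$. For $1\le i\le s$, let
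$$Y_i=\sum_{j=1}^k(-2)^{j-1}\binom{X_i}{j}.$$
The binomial expansion of $(1-2)^{X_i}$ shows that $Y_i$ is congruent modulo $2^k$ to the parity $(1-(-1)^{X_i})/2$. Read the literals $u_j,\neg u_j,\sigma_i,\neg\sigma_i$ as the integers $u_j,\,1-u_j,\,Y_i,\,1-Y_i$, and define
$$G(u,z)=\sum_{\text{clauses }C}\ \prod_{\lambda\in C}(1-\lambda),\qquad q(u,z)=\big(2^k(X_0-m/4)-G(u,z)\big)^2,\qquad f=q-1 .$$
Modulo $2^k$, $G$ counts the clauses violated by $u$ and the parities of $X_1,\dots,X_s$. As $s<2^k$, it follows that
$$f(u,z)\ge0\quad\text{unless } u \text{ and the parities of } X_1,\dots,X_s \text{ satisfy }\Phi.\tag{4}$$

The function $\binom{X_i}{j}$ is a sum of $\binom dj$ products of $2j$ bits, and each such product is $4^j$-sparse with $\nu$-norm 1. So $Y_i$ and $1-Y_i$ are $\Lambda$-sparse with $\nu$-norm at most $\Lambda$. Hence $G$ is $b$-sparse and $\nu(G)\le b$. Since $X_0-m/4$ is $3m$-sparse, $f$ is $m^3$-sparse, and its expansion can be computed in time polynomial in $m$.

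We also have $-1\le f\le m^3$. Moreover $X_0$ is independent of $G$, so $\mathbb E_zf(u,z)\ge4^k\operatorname{Var}X_0-1\ge1$ for every $u$. Let $Z=\mathbb E_{u,z}f\in[1,m^3]$ and
$$r_\Phi(uxy)=\frac{f(u,x\oplus y)}{Z\,2^L}\qquad(u\in\Sigma^\ell,\ x,y\in\Sigma^M).$$
This is an $m^3$-sparse function on $\Sigma^L$ with sum 1. For any function $h$ on $\Sigma^L$, put
$$\delta_h(u)=\mathbb E_{x,y}\big|Z2^Lh(uxy)-f(u,x\oplus y)\big|,\qquad\text{so that}\qquad\mathbb E_u\,\delta_h(u)=Z\,\|h-r_\Phi\|.\tag{5}$$

**Lemma 4.** *Suppose that $m^3\le2^{d/2}$. If $h$ is non-negative of rank at most $2^{d/2}$ and $u$ is extendable, then $\delta_h(u)\ge m^{-2}$.*

*Proof.* Fix $u$, let $\epsilon=\delta_h(u)$, and choose $\sigma$ such that $\Phi(u,\sigma)$ holds. Lemma 1 applies to $q(u,\cdot)$ and $Z2^Lh(uxy)$, with $R=2^{d/2}+m^3\le2^{d/2+1}$. It provides a function $g$ with $\nu(g)\le12\cdot2^{3d/4}\epsilon$.

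Write $z=z'z''$, where $z''$ is the last block, and put
$$W(z')=\prod_{i=1}^s\big(1+(-1)^{X_i+\sigma_i}\big),\qquad V=X_0-\frac m4-\frac G{2^k},\qquad J=\mathbb E\big[W\,g\,1_{V=0}\big].$$
The function $W$ is non-negative. Expanding the product and using Lemma 3, we get
$$\mu(W-1)\le(1+2^{-d})^s-1\le2s2^{-d}\le1/2.$$
In particular $1/2\le\mathbb EW\le3/2$. When $W(z')\neq0$, the parities are those of $\sigma$. Then $G/2^k$, which depends only on $z'$, is an integer of absolute value at most $b$.

We first bound $J$ from below. The mode $m/4$ of $X_0$ has probability at least $1/(m+1)$. We have $\Pr[X_0=i+1]/\Pr[X_0=i]=(m-i)/(3i+3)$, so each of the first $b$ steps away from the mode multiplies the probability by at least $1-6b/m$. Therefore, whenever $W(z')\ne0$,
$$\Pr[V=0\mid z']\ge\frac{1-6b^2/m}{m+1}\ge\frac1{4m}.$$
If $V=0$, then $q=0$ and $g\ge1/2$. Thus $J\ge1/(16m)$.

We now bound $J$ from above. Since $V$ is an integer wherever $W\ne0$,
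$$J=\frac1{2\pi}\int_{-\pi}^{\pi}\mathbb E\big[W g\,e^{\mathrm i\theta V}\big]\,d\theta .$$

- If $|\theta|\ge1/b$, fix $z'$ and average over $z''$. Lemma 3 gives $\mu(e^{\mathrm i\theta X_0})\le e^{-d}$, so the integrand has modulus at most $\frac32\,2^{-d}\nu(g)$.
- If $|\theta|<1/b$, write $W=1+(W-1)$. The first term contributes at most $\mathbb E|g|\le\epsilon$. For the second, fix $z''$. As a function of $z'$, $g\,e^{\mathrm i\theta V}$ has $\nu$-norm at most $\nu(g)e^{|\theta|\nu(G)}\le3\nu(g)$. So the second term contributes at most $3\nu(g)\mu(W-1)\le6s2^{-d}\nu(g)$.

Hence $J\le\epsilon\,(1+72s2^{-d/4})\le2\epsilon$, because $72s\le m\le2^{d/4}$. We conclude that $\epsilon\ge1/(32m)\ge m^{-2}$. ∎

In the next two theorems, the competing automata may have real parameters and cycles.

**Theorem 1.** *There is $c>0$ such that the following holds for all large $n$, with $F=\exp(\exp(c\sqrt{\ln n}))$. There exist a stochastic language $P$ and an acyclic $\mathbb Q$-MA $A$ with at most $n$ states such that $r_A(\Sigma^*)=1$ and $\|r_A-P\|\le1/F$, whereas*
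$$\|r_B-P\|\ge2-1/F$$
*for every stochastic MA $B$ with at most $F$ states.*

*Proof.* Take $\ell=0$, $\Phi=\sigma_1\wedge\dots\wedge\sigma_s$ and $d=s$, with $s$ large, and let $r=r_\Phi$. By (3), $\log m=O(\log^2s)$, so Lemma 4 applies.

Each $X_i$ is odd with probability at most $1/2$. By (4), the negative values of $r$ have total absolute value at most $2^{-s}$. Let $p$ be the normalized positive part of $r$. Then $\|r-p\|\le2^{1-s}$. By Lemma 4 and (5), every non-negative $h$ of rank at most $2^{s/2}$ satisfies
$$\|h-p\|\ge m^{-5}-2^{1-s}>m^{-6}.$$

Let $K=m^{13}$, let $P=p^K$, and let $A$ compute $r^K$. By (1), $\|r_A-P\|\le4m^{13}2^{-s}\le2^{-s/2}$. If $B$ is stochastic with at most $2^{s/2}$ states, then no word is good in Lemma 2 for $H=r_B$ and $\epsilon=m^{-6}$. Hence
$$\|r_B-P\|\ge2-2e^{-m/8}\ge2-2^{-s/2}.$$
Finally, $A$ has at most $m^{18}\le\exp(a\ln^2s)$ states, for some constant $a$. Take $s=\lfloor\exp\sqrt{(\ln n)/a}\rfloor$ and $c<a^{-1/2}$. ∎

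If the negative mass is only required to be polynomially small, the gap becomes exponential. The underlying effect resembles the large central atoms that distributions with limited independence can have [4].

**Theorem 2.** *For every $C>0$ there is $c>0$ such that the following holds for all large $n$. There exist a stochastic language $P$ and an acyclic $\mathbb Q$-MA $A$ with at most $n$ states such that $r_A(\Sigma^*)=1$ and $\|r_A-P\|\le n^{-C}$, whereas $\|r_B-P\|\ge2-2^{-n^c}$ for every stochastic MA $B$ with at most $2^{n^c}$ states.*

*Proof.* No formula is needed here, and we choose the parameters afresh. Fix an integer $j\ge22C+14$; implied constants may depend on $j$. Let $m$ be the largest multiple of 4 with $m^{11}\le n$, and let $M=2jm$. Cut $z\in\Sigma^M$ into $j$ blocks of length $2m$, with inner products $X_1,\dots,X_j$. Put
$$q(z)=\sum_{i=1}^j(X_i-m/4)^2,\qquad Z=\mathbb E(q-1)=\Theta(m),\qquad r(xy)=\frac{q(x\oplus y)-1}{Z4^M}.$$
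The function $r$ is $O(m^2)$-sparse. By Stirling's formula, $\omega=\Pr[q=0]=\Theta(m^{-j/2})$. The normalized positive part $p$ of $r$ satisfies $\|r-p\|=2\omega/Z$.

Let $h\ge0$ have rank at most $2^{m^{1/j}}$. Lemma 1, applied to $Z4^Mh$, gives a function $g$, with $\epsilon=Z\|h-r\|$. Write $1_{q=0}$ as the average of $\exp(\mathrm i\sum_i\theta_i(X_i-m/4))$ over $\theta\in[-\pi,\pi]^j$, and let $\rho=m^{1/j-1/2}$. We use $\mathbb E|g|\le\epsilon$ on the cube $[-\rho,\rho]^j$ and Lemma 3 outside it. For large $m$, this gives
$$\omega/2\le\mathbb E[g\,1_{q=0}]\le\rho^j\epsilon+e^{-m^{2/j}/32}\,\nu(g)\le2m^{1-j/2}\epsilon .$$
So $\|h-r\|=\Omega(m^{-2})$, and hence $\|h-p\|>m^{-3}$.

Let $K=m^7$ and $P=p^K$. The series $r^K$ has an acyclic MA with $O(m^{10})\le n$ states. By (1), $\|r^K-P\|=O(m^{6-j/2})\le n^{-C}$. Lemma 2 gives $\|r_B-P\|\ge2-2e^{-m/8}$ for every stochastic $B$ with at most $2^{m^{1/j}}$ states. Any $c<1/(11j)$ is suitable. ∎

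For an absolutely convergent series $r$ of sum 1, $\|p_r-r\|$ is twice the negative mass of $r$ [12]. Hence $\|p_r-P\|\le3\|r-P\|$ for every stochastic language $P$. In both theorems, the language $p_{r_A}$ of [9] is therefore almost disjoint from all small rational stochastic languages.

## 4 Learning with stochastic hypotheses

The languages $P$ of Section 3 are not computed by small MA. From now on the target is, so a small non-negative approximation certainly exists. We ask whether one can be certified or found. The key observation is that any such approximation reveals information about $\Phi$.

**Lemma 5.** *There is a randomized algorithm with the following property. It receives $\Phi$ and $d$ with $m^3\le2^{d/2}$, a stochastic $\mathbb Q$-MA of size at most $2^{d/2}$ computing a language $H$, and a word $v$ with $H(v\Sigma^*)>0$. In time polynomial in $2^\ell$, $2^d$ and $|v|$, it returns a set $U\subseteq\Sigma^\ell$. With probability at least $1-2^{-m}$, this set contains every extendable word and satisfies*
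$$|U|\le4m^5\,2^\ell\,\|H_v-r_\Phi\|.$$

*Proof.* Let $h=H_v$, fix $u$, and write $\tilde h=Z2^Lh(uxy)$. Then
$$\delta_h(u)=\mathbb E\tilde h-\mathbb Ef+2\,\mathbb E\max(f-\tilde h,0).$$
The first term is computed exactly by (2), and the second from the expansion of $f$. The variable in the third term lies in $[0,m^3]$, because $\tilde h\ge0$, and it can be evaluated by (2). By Hoeffding's inequality, $m^{O(1)}$ random pairs $(x,y)$ estimate $\delta_h(u)$ within $m^{-2}/4$, except with probability $2^{-2m}$.

Let $U$ be the set of words whose estimate is at least $m^{-2}/2$. All $2^\ell\le2^m$ estimates are accurate with probability at least $1-2^{-m}$. In that case $U$ contains the extendable words by Lemma 4. Moreover $\delta_h\ge m^{-2}/4$ on $U$, so (5) gives the bound on $|U|$. ∎

Let $t$ be a non-decreasing function with $t(n)\ge n$. We call $t$ *moderate* if $\ln\ln t(n)=o(\sqrt{\ln n})$. Every quasi-polynomial is moderate. In the rest of this section, $s$ is large and
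$$K=m^{19},\qquad n=m^{50},\qquad t(n)\le2^{d/2}.\tag{6}$$
By (3), the last condition can be met as follows.

- If $t$ is a polynomial, take $d=Ck$ for a large constant $C$. Indeed, $\log t(n)=O(k\log C)$. In this case $2^d$ is polynomial in $s$.
- If $t$ is moderate, take $d=\lceil s^\eta\rceil$ for any fixed $\eta\in(0,1/4)$. Indeed, $\log n=O(\log^2s)$, so $\log t(n)=s^{o(1)}$.

The series $r_\Phi^K$ has an acyclic MA with at most $m^{24}$ states and parameters of $O(m)$ bits, hence of size at most $n$.

We shall use Lemma 2 with $\epsilon=m^{-9}$. It shows that if $\|H-p^K\|\le2-1/n$, then a word drawn from $H$ has a good prefix with probability at least
$$\frac1{2n}-e^{-m/8}\ge\frac1{4n}.\tag{7}$$

Call a set $\mathcal C$ of $\mathbb Q$-MA *certifiable* if all its members are stochastic and membership in $\mathcal C$ is in NP. The PA with rational parameters form such a set. So does any model whose non-negativity follows from a condition that can be checked in polynomial time, possibly with the help of a short witness.

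**Theorem 3.** *Let $\mathcal C$ be certifiable. Suppose that for every $n$ and every acyclic stochastic $\mathbb Q$-MA $A$ of size at most $n$, some $B\in\mathcal C$ of size at most $t(n)$ satisfies $\|r_A-r_B\|\le2-1/n$.*

1. *If $t$ is a polynomial, then $\mathrm{coNP}\subseteq\mathrm{AM}$ and the polynomial hierarchy collapses.*
2. *If $t$ is moderate, then for every $\eta>0$, unsatisfiability of 3-CNF formulas of size $s$ has Merlin–Arthur proofs verifiable in time $2^{O(s^\eta)}$.*

*Proof.* Let $\Phi$ be a 3-CNF formula, take $\ell=0$, and choose $d$ as above. The prover sends an automaton $B$ of size at most $2^{d/2}$, a witness that $B\in\mathcal C$, and a word $v$ with $|v|\le KL$ and $r_B(v\Sigma^*)>0$. The verifier checks these conditions, runs the algorithm of Lemma 5, and accepts if $U=\emptyset$. This takes time $2^{O(d)}$.

If $\Phi$ is satisfiable, the empty word is extendable. Whatever the message, the verifier then accepts with probability at most $2^{-m}$.

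If $\Phi$ is unsatisfiable, then $r_\Phi$ is a stochastic language by (4). Let $B\in\mathcal C$ approximate $r_\Phi^K$ as in the hypothesis. By (7), a good word $v$ exists. For this word, Lemma 5 gives $|U|\le4m^{-4}<1$ with probability at least $1-2^{-m}$.

Finally, $\mathrm{coNP}\subseteq\mathrm{AM}$ implies the collapse of the hierarchy [5]. ∎

We now drop the requirement of a certificate. A *proper $t$-learner* is a randomized algorithm for the following task. The target $P$ is computed by an unknown acyclic stochastic $\mathbb Q$-MA of size at most $n$. The learner receives:

- the integer $n$;
- an oracle for the exact values $P(v\Sigma^*)$;
- an acyclic $\mathbb Q$-MA $A$ of size at most $n$ with $r_A(\Sigma^*)=1$ and $\|r_A-P\|\le1/t(n)$.

With probability at least $2/3$, it must return within $t(n)$ steps a stochastic $\mathbb Q$-MA $B$ such that $\|r_B-P\|\le2-1/n$. Nothing is required of it on other runs or other inputs.

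The oracle can simulate samples and conditional samples. If the output were allowed to be any efficiently computable distribution, $p_{r_A}$ would solve the problem with error at most $3/t(n)$. For the targets used below, [18] would reach any inverse polynomial error even without $A$.

**Theorem 4.** *If a proper $t$-learner exists for a polynomial $t$, then $\mathrm{NP}=\mathrm{RP}$. If one exists for a moderate $t$, then for every $\eta>0$, every problem in NP has a randomized algorithm running in time $2^{O(N^\eta)}$ on inputs of length $N$.*

*Proof.* By the theorem of Valiant and Vazirani [21], it suffices to find the satisfying assignment $\alpha\in\{0,1\}^N$ of a formula $\psi$ of length $O(N)$ which has exactly one. We use the learner to compute a short list of candidates for each symbol of a Reed–Solomon encoding of $\alpha$. This way of exploiting short lists is due to Sivakumar [19].

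Let $s=N^2$, choose $d$ as in (6), and let $\ell=d$. Identify $\Sigma^\ell$ with the field $\mathbb F$ of order $2^\ell$. For $a\in\mathbb F$, let $u_a=\sum_i\alpha_ia^{i-1}$. The condition "$\beta$ satisfies $\psi$ and $u=\sum_i\beta_ia^{i-1}$" has a circuit of size $O(N\ell)=o(s)$. Introducing a variable for each gate, we obtain a formula $\Phi_a$ as in Section 3 whose only extendable word is $u_a$. Fix $a$ and let $r=r_{\Phi_a}$.

*The target.* Define $p$ on $\Sigma^L$ by
$$p(uxy)=r(uxy)\ \text{ if }u\ne u_a,\qquad p(u_axy)=4^{-M}\,r(u_a\Sigma^*).$$
By (4) and the inequality $\mathbb E_zf(u_a,z)\ge1$, $p$ is a stochastic language. It is a sum of at most $2m^3+1$ products. So $P=p^K$ also has an acyclic $\mathbb Q$-MA with at most $m^{24}$ states and size at most $n$. We have $\|p-r\|\le2m^32^{-d}\le m^{-9}$. By (1) and (6),
$$\|r^K-P\|\le4m^{22}2^{-d}\le2^{-d/2}\le1/t(n).$$
Thus $P$ and the automaton $A$ for $r^K$ form a legitimate instance. We can construct $A$, although we cannot construct $P$.

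*The simulation.* Run the learner on $A$ for at most $2^{d/2}$ steps, and answer each query $v$ by $r^K(v\Sigma^*)$. Cut each query into blocks of length $L$, the last one possibly incomplete. Let $U'$ be the set of prefixes of length $\ell$ of all these blocks. Then $|U'|\le2^{d/2}\le2^\ell/m^3$.

The series $p$ and $r$ give the same weight to $w\Sigma^*$ unless $u_a$ is a proper prefix of $w$. Hence, unless $u_a\in U'$, the simulated run coincides with the run on $P$ that uses the same random bits. So, with probability at least $2/3$, either $u_a\in U'$ or we obtain an MA computing a stochastic language $H$ with $\|H-P\|\le2-1/n$.

*The lists.* Given the output, draw $4nm$ words from $H$, letter by letter using (2), stopping each after at most $KL$ letters. Apply Lemma 5 to all their prefixes whose length is a multiple of $L$, and let $U''$ be the smallest set returned. Put $U''=\emptyset$ if that set has more than $2^\ell/m^3$ elements. Do the same if there is no output, or if a computation is undefined or exceeds its time bound, as may happen when the output is not stochastic.

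Suppose that $H$ is stochastic and $\|H-P\|\le2-1/n$. By (7), with probability $1-o(1)$ one of the prefixes $v$ is good and all applications of Lemma 5 succeed. Rounding the sampling probabilities to $m$ bits does not affect this. Then all the returned sets contain $u_a$. Since $\|H_v-r\|\le2m^{-9}$, the set returned for $v$ has at most $8m^{-4}2^\ell\le2^\ell/m^3$ elements. So $u_a\in U''$.

Altogether, $u_a\in U'\cup U''$ with probability at least $1/2$. Repeat the procedure $m$ times and take the union. We obtain a set $U_a$ of at most $2^{\ell+1}/m^2$ words, which misses $u_a$ with probability at most $2^{-m}$. With probability at least $1-2^{\ell-m}\ge2/3$, we have $u_a\in U_a$ for every $a\in\mathbb F$.

*Decoding.* Let $\Gamma=\{(a,u):u\in U_a\}$, so that $|\Gamma|\le2\cdot4^\ell/m^2$. The polynomial with coefficients $\alpha$ has degree less than $N$ and passes through $2^\ell>\sqrt{N|\Gamma|}$ points of $\Gamma$. The algorithm of Guruswami and Sudan [11] lists all polynomials of degree at most $N$ through more than $\sqrt{N|\Gamma|}$ points of $\Gamma$, in time polynomial in $|\Gamma|$ and $|\mathbb F|$. We test each candidate against $\psi$.

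The total time is $2^{O(d)}$. This is polynomial in $N$ in the first case, and $2^{O(N^{2\eta})}$ with $\eta$ arbitrarily small in the second. ∎

## 5 Conclusion

Negative weights add real approximation power to multiplicity automata, even when their total mass is negligible. Under standard complexity assumptions, they also cannot be eliminated by a better certifiable model class or by a better algorithm when the target is a small rational stochastic language. An efficient learner for the whole class must therefore tolerate negative values or, as with the language $p_r$ of [9], use hypotheses other than MA. This is consistent with identification in the limit, whose guarantees concern a fixed target.

Two questions remain open. We do not know whether Theorem 1 holds with $F=2^{n^c}$. We also do not know whether Theorem 4 holds when the target is required to be computed by a small PA.
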